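\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\calE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\tX}{\widetilde X}

\title{A Short Proof for Robust Mean Estimation under Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abdalla and Chen stated near-optimal rates for estimating a mean vector from one bit per coordinate under adversarial corruption. Their proofs call the estimator of Depersin and Lecu\'e as a black box. We give a short self-contained proof, in which that estimator is replaced by one convex program analyzed with the triangle inequality. The multivariate statements are not all true as printed. We prove the subgaussian rate at full strength with a modified quantizer, and the general bounds with one additional term. Examples show that these corrections are needed.
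\end{abstract}

\section{Introduction}
Suppose that each of $n$ independent copies of a random vector in $\R^d$ is compressed to $d$ bits, and that an adversary corrupts $\eta n$ of them. Abdalla and Chen \cite{AC} studied how well the mean can be recovered in two settings.
\begin{itemize}
\item Distributed: each sample is quantized on its own, using a known range.
\item Partial quantization: the range is learned from $n_0=o(n)$ unquantized samples.
\end{itemize}
Their main results are Theorems 3.1 and 3.5 of \cite{AC} for the first setting and Theorem 4.5 for the second. In the last two, the difficult step is delegated to the descent algorithm of Depersin and Lecu\'e \cite{DL}.

Our first contribution is a proof that contains this step. The estimator is a weighted average of block means, with weights given by one convex program. Its entire analysis consists of Lemmas \ref{lem:det} and \ref{lem:prob}. It uses no initial estimate, descent, filtering or stability condition. It also needs no bound on the operator norm of the covariance of the bits.

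Our second contribution is to settle what can be proved. The argument in \cite{AC} treats the covariance of the bits as diagonal, which holds only conditionally on the sample. Its last step also drops a bias that can be of order $\eta\sqrt{\tr\Sigma}$. As a result, Theorem 4.5 of \cite{AC} is false as printed, and we do not claim it verbatim. We prove the following, with our estimator in place of that of \cite{DL}.
\begin{itemize}
\item Theorem 3.1 of \cite{AC} holds as stated (Theorem \ref{thm:one}).
\item Theorem 3.5 holds as stated under the hypothesis $\log(1/\delta)\ge300\eta n$ attached to its estimator in \cite[Proposition 3.4]{AC}. Without that hypothesis it holds with one more term (Theorem \ref{thm:dist}), which no estimator can drop.
\item The general bound of Theorem 4.5 holds with one more term (Theorem \ref{thm:box}), which again no estimator can drop.
\item The subgaussian rate of Theorem 4.5 holds in full, with the same bit budget and with $\log n$ improved to $\sqrt{\log n}$ (Theorem \ref{thm:ball}). We quantize on a ball, because the rate fails for the box used in \cite{AC}.
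\end{itemize}

\subsection*{Related Work}
The two settings, the box quantizer and its link with the trimmed mean \cite{LM21} are taken from \cite{AC}.

Hopkins \cite{Hop} first attained the subgaussian rate of Lugosi and Mendelson \cite{LM19} in polynomial time, using a sum-of-squares program. The simplest substitutes for \cite{DL} that we know are those of Hopkins, Li and Zhang \cite{HLZ} and Diakonikolas, Kane and Pensia \cite{DKP}. The former combines a duality theorem, pruning, a regret bound and a spectral signature lemma. The latter proves a stability property and then invokes a filter. Oliveira, Rico and Thompson \cite{ORT} recently gave a treatment through stability and mirror descent. The algorithms of \cite{DL,HLZ} are faster than ours, but \cite{AC} asks only for polynomial time.

Selecting a data point that is close to most of the others is an idea of Nemirovski and Yudin \cite{NY}; see also \cite{HS} and the Krum rule \cite{Krum}. Replacing directions by matrices of trace one is standard \cite{CDG,DL}. We combine the two by letting a mixture of data points play against the matrix, which makes the problem convex. We have not seen this combination elsewhere. The Gaussian rounding in Lemma \ref{lem:det} and the expectation bound in Lemma \ref{lem:prob} follow \cite{Nes,Hop,DL}. The observation that robustness yields high confidence through concentration of the Hamming distance appears in Cherapanamjeri and Lee \cite{CL}.

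\subsection*{Organization}
Section \ref{sec:back} fixes the model and the standard tools. Sections \ref{sec:dist} and \ref{sec:part} treat the two settings. Section \ref{sec:ex} contains the counterexamples, which the proofs do not use.

\section{Background}\label{sec:back}
Let $X_1,\dots,X_n$ be independent copies of $X\in\R^d$, with mean $\mu$ and covariance $\Sigma$. We write $x^j$ for the $j$-th coordinate of $x$ and $|x|$ for the vector of absolute values. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants. Fix $\delta\in(0,1/2]$ and put $t=\log(1/\delta)$.

The adversary first inspects the sample and changes it to $\tX_1,\dots,\tX_n$. The scheme then draws its random numbers and quantizes. Finally the adversary, who now sees everything, alters some of the bit strings. An index is \emph{corrupted} if it is touched at either stage, and at most $\eta n$ indices are corrupted. This covers both noise models of \cite{AC}. We denote by $Z_i\in\R^d$ the vector decoded from the $i$-th received string.

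\subsection{Background on quantiles, dithering and concentration}
The quantile $Q_p(Y)=\sup\{a:\PP(Y\ge a)\ge1-p\}$ satisfies
\begin{equation}\label{eq:quant}
\PP(Y<Q_p(Y))\le p\le\PP(Y\le Q_p(Y)).
\end{equation}
Let $\phi_B$ be the Euclidean projection onto a closed convex set $B$. For a box $B$ with center $\mu_1$ and vector of half-widths $\Delta$, the \emph{box quantizer} sends the $d$ signs in
\[
q(x)=\mu_1+\diag(\Delta)\sign\big(x-\mu_1+\diag(\Delta)\tau\big),
\]
where $\tau$ is uniform on $[-1,1]^d$. For fixed $x$ the coordinates of $q(x)$ are independent, and integrating over $\tau$ gives
\begin{equation}\label{eq:box}
\E q(x)=\phi_B(x),\qquad \Cov q(x)\preceq\diag(\Delta)^2.
\end{equation}
Sample $i$ uses an independent copy $q_i$ of the quantizer.

Besides Hoeffding's inequality, the upper bounds use three textbook facts.
\begin{itemize}
\item Chernoff's bound \cite{Hoe}. Let $S$ be binomial or hypergeometric. If $u\ge1.05\,\E S$, then $\PP(S\ge u)\le e^{-cu}$. If $\E S\ge1.05u$, then $\PP(S\le u)\le e^{-cu}$.
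\item Symmetrization and contraction \cite{LT}. For independent random vectors $W_1,\dots,W_k$,
\begin{equation}\label{eq:sym}
\E\sup_{\|v\|_2\le1}\sum_{l}\big(|\langle W_l,v\rangle|-\E|\langle W_l,v\rangle|\big)\le2\Big(\sum_l\E\|W_l\|_2^2\Big)^{1/2}.
\end{equation}
\item Concentration of the Hamming distance $d_H$ \cite[Proposition 2.1.1]{Tal}. If $W=(W_1,\dots,W_k)$ has independent entries and $\PP(W\in A)\ge1/2$, then
\begin{equation}\label{eq:ham}
\PP\big(d_H(W,A)\ge u\big)\le2e^{-u^2/k}.
\end{equation}
\end{itemize}

\section{Mean Estimation in the Distributed Setting}\label{sec:dist}
As in \cite{AC}, we are given $\eps\asymp t/n$, with $n$ large enough that $\eps\le1/4$, and a vector $\Lambda=(\lambda_1,\dots,\lambda_d)$ with $\lambda_j\ge\max\{Q_{1-\eps}(X^j),-Q_\eps(X^j)\}$. We use the box quantizer of $B=\prod_j[-\lambda_j,\lambda_j]$.

\subsection{The One-Dimensional Case}
\begin{theorem}\label{thm:one}
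Let $d=1$, $\lambda=\lambda_1$ and $\sigma^2=\Sigma$. With probability at least $1-\delta$,
\[
\Big|\frac1n\sum_iZ_i-\mu\Big|\le\lambda\sqrt{\frac{2\log(2/\delta)}n}+2\sigma\sqrt\eps+2\eta\lambda .
\]
\end{theorem}
The first two terms are $O(\max\{\sigma,\lambda\}\sqrt{t/n})$, so this is \cite[Theorem 3.1]{AC}.

\begin{proof}
The variable $V=|X-\phi_B(X)|$ is a $1$-Lipschitz function of $X$, so its variance is at most $\sigma^2$. Since $\PP(V\ne0)\le2\eps$, Cauchy--Schwarz gives $(\E V)^2\le2\eps(\sigma^2+(\E V)^2)$. Hence
\begin{equation}\label{eq:bias}
\E|X-\phi_B(X)|\le2\sigma\sqrt\eps .
\end{equation}
Now apply Hoeffding's inequality to the variables $q_i(X_i)=\pm\lambda$, whose mean is $\E\phi_B(X)$. Corruption moves their average by at most $2\eta\lambda$.
\end{proof}

\subsection{The Multivariate Case}
Fix a partition of $[n]$ into $k\le n$ blocks, each of size at least $n/(2k)$. For a sequence $x=(x_1,\dots,x_n)$ in $\R^d$, let $x_{[1]},\dots,x_{[k]}$ be its block means. Let $M$ range over the positive semidefinite $d\times d$ matrices of trace one, and put $\|y\|_M=\sqrt{y^\top My}$. With $h=\lceil0.6k\rceil$, give block $l$ the score
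\[
\rho_l(M)=\min_{H\subset[k],\,|H|=h}\ \sum_{m\in H}\|x_{[l]}-x_{[m]}\|_M ,
\]
the sum of its $h$ smallest distances to the block means. Our estimator is
\begin{equation}\label{eq:med}
\Med_k(x)=\sum_lp_lx_{[l]},\qquad\text{where $p$ minimizes }\ \max_M\sum_lp_l\,\rho_l(M)
\end{equation}
over all probability vectors on $[k]$.

The objective is linear in $p$ and concave in $M$, so \eqref{eq:med} is a convex program. In fact, $p$ is the vector of Lagrange multipliers in $\max\{s:\rho_l(M)\ge s\text{ for all }l\}$. This is a semidefinite program of polynomial size, because $\rho_l(M)$ is the maximum of $ha-\sum_m(a-u_m)_+$ over $a,u$ with $u_m^2\le\|x_{[l]}-x_{[m]}\|_M^2$. It is thus solvable to any accuracy in polynomial time. An excess $\xi$ in the objective adds only $5\xi/k$ to the bound of Lemma \ref{lem:det}.

All errors will be measured by one quantity, the size of a sequence after a fraction $\gamma$ of the blocks is discarded:
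\[
T_\gamma(x)=\min_{G\subset[k],\,|G|\ge(1-\gamma)k}\ \sup_{\|v\|_2\le1}\ \frac1k\sum_{l\in G}|\langle x_{[l]},v\rangle| .
\]
It is nonincreasing in $\gamma$, and
\begin{align}
T_{\gamma+\gamma'}(x+y)&\le T_\gamma(x)+T_{\gamma'}(y),\label{eq:add}\\
T_\gamma(x)&\le\frac2n\Big\|\sum_{i\notin J}|x_i|\Big\|_2\qquad\text{if }J\subset[n],\ |J|\le\gamma k.\label{eq:sparse}
\end{align}
For \eqref{eq:add}, intersect the two sets of blocks. For \eqref{eq:sparse}, discard the blocks that meet $J$ and use $|\langle x_i,v\rangle|\le\langle|x_i|,|v|\rangle$.

\begin{lemma}\label{lem:det}
For every sequence $x$ and every $\mu\in\R^d$,
\[
\|\Med_k(x)-\mu\|_2\le19\,T_{0.4}(x_1-\mu,\dots,x_n-\mu).
\]
\end{lemma}
\begin{proof}
Translate so that $\mu=0$. Let $G$ attain $T_{0.4}(x)$, with $|G|=h$. For any $M$, a Gaussian vector $g\sim N(0,M)$ has $\E\|g\|_2\le1$, so
\[
\sum_{l\in G}\|x_{[l]}\|_M=\sqrt{\frac\pi2}\;\E\sum_{l\in G}|\langle x_{[l]},g\rangle|\le\sqrt{\frac\pi2}\;k\,T_{0.4}(x)=:S .
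\]
Every set $H$ of size $h$ shares at least $2h-k\ge k/5$ elements with $G$, and $H=G$ is allowed. The triangle inequality therefore gives, for all $l\in[k]$,
\[
\frac k5\|x_{[l]}\|_M-S\ \le\ \rho_l(M)\ \le\ h\|x_{[l]}\|_M+S .
\]
By the upper bound, the uniform distribution on $G$ has objective at most $2S$. So does the minimizer $p$. Averaging the lower bound against $p$ yields $\frac k5\|\Med_k(x)\|_M\le3S$ for every $M$. Take $M=vv^\top$, with $v$ a unit vector parallel to $\Med_k(x)$, and note that $15\sqrt{\pi/2}<19$.
\end{proof}

We shall use two values of $k$:
\[
k_0=\lceil400\log(8/\delta)\rceil,\qquad k_1=\min\{n,\ k_0+\lceil8\eta n\rceil\}.
\]
From now on $\eta\le1/8$ and $n\ge k_0$; the latter is the standing regime $n=\Omega(t)$ of \cite{AC}. Then $k_0\lesssim t$, $k_1\lesssim t+\eta n$ and $\eta n\le k_1/8$.

\begin{lemma}\label{lem:prob}
Let $x_1,\dots,x_n$ be independent, with $\tr\Cov x_i\le L^2$. Suppose that $x_i=u_i+y_i$, where the $u_i$ are independent and centered, $\|\Cov u_i\|\le s^2$, and $\|\E|y_i|\|_2\le b$. If $k\ge k_0$, then with probability at least $1-\delta/4$,
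\[
T_{0.05}(x)\le6\Big(\frac L{\sqrt n}+s\sqrt{\frac{2k}n}+b\Big).
\]
\end{lemma}
\begin{proof}
Put $a=s\sqrt{2k/n}+b$. Then $\E|\langle x_{[l]},v\rangle|\le a$ for every unit vector $v$. In particular $\|\E x_{[l]}\|_2\le a$, so $\E\|x_{[l]}\|_2^2\le a^2+2kL^2/n$. By \eqref{eq:sym},
\[
\E T_0(x)\le a+2\sqrt{a^2/k+2L^2/n}\le3(a+L/\sqrt n).
\]
Let $A$ be the set of $k$-tuples of block means for which $T_0\le6(a+L/\sqrt n)$. By Markov's inequality, $A$ has probability at least $1/2$. By \eqref{eq:ham}, except with probability $2e^{-k/400}\le\delta/4$, the observed tuple agrees with some element of $A$ in at least $0.95k$ places. Take these places as $G$.
\end{proof}

The black box of \cite{AC} is now proved. Indeed, $T_{0.3}(\tX-X)=0$ for $k=k_1$ by \eqref{eq:sparse}, so the two lemmas and \eqref{eq:add} give, with probability at least $1-\delta$,
\[
\|\Med_{k_1}(\tX)-\mu\|_2\lesssim\sqrt{\tr\Sigma/n}+\sqrt{\|\Sigma\|(t/n+\eta)}.
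\]
The quantized version takes no more work.

\begin{theorem}[Multivariate with corruption]\label{thm:dist}
With probability at least $1-\delta$,
\[
\|\Med_{k_1}(Z)-\mu\|_2\lesssim\|\Lambda\|_\infty\sqrt{\frac tn+\eta}+\frac{\|\Lambda\|_2}{\sqrt n}+\sqrt{\frac{t\tr\Sigma}n}+\sqrt{\|\Sigma\|\eta}.
\]
\end{theorem}
The first three terms form the bound of \cite[Theorem 3.5]{AC}. They absorb the fourth if $t\ge300\eta n$, or if $\|\Sigma\|\lesssim\|\Lambda\|_\infty^2$. In general it is needed (Example \ref{ex:1}).

\begin{proof}
Write $x_i=q_i(X_i)-\mu$ as $u_i+y_i$, where
\[
u_i=(X_i-\mu)+\big(q_i(X_i)-\phi_B(X_i)\big),\qquad y_i=\phi_B(X_i)-X_i .
\]
By \eqref{eq:box} and \eqref{eq:bias}, Lemma \ref{lem:prob} applies with $L=\|\Lambda\|_2$, $s^2=\|\Sigma\|+\|\Lambda\|_\infty^2$ and $b=2\sqrt{\eps\tr\Sigma}$. The sequences $Z-\mu$ and $x$ differ in at most $k_1/8$ places, so $T_{0.4}(Z-\mu)\le T_{0.05}(x)$. Apply Lemma \ref{lem:det}.
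\end{proof}

\section{Mean Estimation under Partial Quantization}\label{sec:part}
The set $B$ is now computed from at most $n_0$ unquantized samples $\tX_i$, whose indices are drawn at random. Every other sample costs $d$ bits. The estimator quantizes the unquantized samples itself, so it again holds $Z_1,\dots,Z_n$. Let
\[
N_i=q_i(\tX_i)-\phi_B(\tX_i)
\]
be the quantization noise. Conditionally on the clean sample, the corrupted sample and $B$, the $N_i$ are independent and centered. We apply Lemma \ref{lem:prob} to $N$ under this conditioning, and to functions of the clean sample without any conditioning.

\subsection{One-Dimensional Estimates}
\begin{lemma}\label{lem:rank}
Fix $y_1,\dots,y_n\in\R$ and $0<\eps<1/2$. Let $\beta$ be the $\lceil\eps m\rceil$-th largest value in a uniformly random subsample of size $m$. With probability at least $1-2e^{-c\eps m}$,
\[
\#\{i:y_i>\beta\}\le1.1\eps n\qquad\text{and}\qquad\#\{i:y_i\ge\beta\}>0.9\eps n .
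\]
\end{lemma}
\begin{proof}
Sort the $y_i$ in decreasing order. By Chernoff's bound, with the stated probability the subsample contains fewer than $\eps m$ of the first $\lfloor0.9\eps n\rfloor$ indices and more than $\eps m$ of the first $\lceil1.1\eps n\rceil$. Then $\beta=y_i$ for some $0.9\eps n<i\le\lceil1.1\eps n\rceil$.
\end{proof}

For $0<\eps<1/2$ and $Y=X^j-\mu^j$, put $a_j=Q_{\eps/2}(Y)$, $b_j=Q_{1-\eps/2}(Y)$ and $w_j=b_j-a_j$. The tail error of \cite{AC} is
\[
\calE_j=\max\big\{\E|Y|\mathbf 1_{Y\le Q_{2\eps}(Y)},\ \E|Y|\mathbf 1_{Y\ge Q_{1-2\eps}(Y)}\big\}.
\]
By \eqref{eq:quant}, each of the events $Y\le a_j$ and $Y\ge b_j$ has probability at least $\eps/2$. Hence $-2\calE_j/\eps\le a_j\le b_j\le2\calE_j/\eps$. It follows that $\E(Y-b_j)_+\le\calE_j+|b_j|\eps/2\le2\calE_j$, and likewise for $\E(a_j-Y)_+$. For the deterministic box $B_0=\mu+\prod_j[a_j,b_j]$ we obtain
\begin{equation}\label{eq:tail}
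\eps w_j\le4\calE_j,\qquad \E|X^j-\phi_{B_0}(X)^j|\le4\calE_j .
\end{equation}

\subsection{The Multivariate Case}
We first use the quantizer of \cite{AC}. Let $\alpha_j$ and $\beta_j$ be the $\lceil\eps n_0\rceil$-th smallest and largest values of $\tX_i^j$ in a random subsample of size $n_0$. Apply the box quantizer of $B=\prod_j[\alpha_j,\beta_j]$.

\begin{theorem}[General distributions]\label{thm:box}
Let $0<\eps<1/2$ and $\eps\ge8\eta$. With probability at least $1-6de^{-c\eps n_0}-\delta$,
\[
\|\Med_{k_0}(Z)-\mu\|_2\lesssim\|\calE\|_2+\frac{\|w\|_2}{\sqrt n}+\big(\|w\|_\infty+\sigma_*\big)\sqrt{\frac tn},
\]
where $\sigma_*=\min\{\|\Sigma\|^{1/2},\|w\|_2\}$.
\end{theorem}
Up to constants, the first bound of \cite[Theorem 4.5]{AC} is
\begin{equation}\label{eq:printed}
\|\calE\|_2+\frac{\|w\|_2}{\sqrt n}+\|w\|_\infty\sqrt{\frac{\log d}n+\eta},
\end{equation}
with failure probability $de^{-c_1\eps n_0}+1/d$. To compare, take $\delta=1/d$ and $c_1$ small. Whenever that probability is below one, the factor $6$ is absorbed and $n\ge k_0$. Our bound then omits $\|w\|_\infty\sqrt\eta$ and adds $\sigma_*\sqrt{\log d/n}$. The new term is absorbed if $\|\Sigma\|\lesssim\|w\|_\infty^2$ or, by \eqref{eq:tail}, if $\eps\ge\sqrt{\log d/n}$. In general it is needed (Example \ref{ex:2}).

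\begin{proof}
By Chernoff's bound, at most $0.7\eps n$ clean samples lie strictly beyond each of the $2d$ faces of $B_0$. After corruption, fewer than $0.9\eps n$ do. Lemma \ref{lem:rank}, applied to the lists $(\pm\tX_i^j)_i$, then shows that $B\subset B_0$, and that for each $j$ at most $2.2\eps n$ of the $\tX_i^j$ lie outside $[\alpha_j,\beta_j]$. These statements fail with total probability at most $6de^{-c\eps n_0}$.

Put $U_i=\phi_{B_0}(X_i)-\mu$ and write $Z_i-\mu=U_i+N_i+D_i$, so that
\[
D_i=\big(Z_i-q_i(\tX_i)\big)+\big(\phi_B(\tX_i)-\phi_{B_0}(X_i)\big).
\]
All four points lie in $B_0$, so $|D_i^j|\le2w_j$. Moreover $D_i^j=0$ unless $i$ is corrupted or $\tX_i^j\notin[\alpha_j,\beta_j]$. By \eqref{eq:sparse} and \eqref{eq:tail}, $T_0(D)\le10\eps\|w\|_2\le40\|\calE\|_2$.

Lemma \ref{lem:prob} applies to $N$ with $(L,s,b)=(\|w\|_2,\|w\|_\infty,0)$. By \eqref{eq:tail}, it applies to $U$ with $(L,s,b)=(\|w\|_2,\sigma_*,4\|\calE\|_2)$, on taking $u_i=X_i-\mu$ or $u_i=U_i-\E U_i$. Add the three bounds using \eqref{eq:add}, and apply Lemma \ref{lem:det}.
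\end{proof}

\subsection{The Subgaussian Case}
A box that clips a fraction $\eps$ of each coordinate may alter every sample. A ball can be chosen to alter only a fraction $\eps$ of the samples, and these can then be treated as further outliers.

Let $B$ be the ball with center $\mu_1$ and radius $R$. Draw independent $g_j\sim N(0,I_d)$ and $\tau_j\sim N(0,1)$ for $j\in[d]$. The \emph{ball quantizer} sends the $d$ signs in
\[
q(x)=\mu_1+\sqrt{\frac\pi2}\,\frac Rd\sum_{j=1}^d g_j\,\sign\Big(\langle g_j,x-\mu_1\rangle+\tau_j\sqrt{(R^2-\|x-\mu_1\|_2^2)_+}\Big).
\]
The $g_j$ are shared with the estimator; Remark \ref{rem:private} removes this requirement. For a standard Gaussian vector $g$ and $u\ne0$ we have $\E\,g\sign\langle g,u\rangle=\sqrt{2/\pi}\,u/\|u\|_2$. We apply this in $\R^{d+1}$, where $\|u\|_2=\max\{R,\|x-\mu_1\|_2\}$. Since the $d$ summands are independent,
\begin{equation}\label{eq:ball}
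\E q(x)=\phi_B(x),\qquad\Cov q(x)\preceq\frac{CR^2}d\,I_d .
\end{equation}
The Gaussian identity and Gaussian dithering are familiar from one-bit compressed sensing \cite{PV,KSW}, and the lift to a sphere from \cite{NS}.

To choose $B$, let $C_1$ be a large absolute constant and set
\[
n_0=t\sqrt n,\qquad\eps=1.2\max\{\eta,\ C_1/\sqrt n\}.
\]
Draw two independent uniformly random sets $I,I'\subset[n]$ of size $m=\lfloor n_0/2\rfloor$. Let $\mu_1$ be a coordinatewise median of $(\tX_i)_{i\in I}$. Let $R$ be the $\lceil\eps m\rceil$-th largest of the distances $\|\tX_i-\mu_1\|_2$, $i\in I'$. The procedure depends only on $n,d,\eta$ and $\delta$.

We call $X$ \emph{$K$-subgaussian} if $\PP\big(|\langle X-\mu,v\rangle|>Ku\sqrt{v^\top\Sigma v}\big)\le2e^{-u^2/2}$ for all $v\in\R^d$ and $u>0$. Integrating shows that $K\ge1/2$ unless $\Sigma=0$.

\begin{theorem}[Subgaussian distributions]\label{thm:ball}
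Let $X$ be $K$-subgaussian, $\eta\le1/8$, $n_0\le n/2$ and $n\ge64C_1^2$. With probability at least $1-\delta$,
\[
\|\Med_{k_1}(Z)-\mu\|_2\lesssim K\sqrt{\log n}\ \sqrt{\frac{\tr\Sigma+\|\Sigma\|t}n+\|\Sigma\|\eta}.
\]
\end{theorem}
For $\delta=1/d$ we have $n_0=\sqrt n\log d$, and this gives the second bound of \cite[Theorem 4.5]{AC}. An absolute lower bound on $n$ is implicit there too, since the trimming level $c_3/\sqrt n$ must be below $1/2$. Our hypotheses imply $\eps\le0.15$, $t\le\sqrt n/2$ and $n\ge k_0$.

\begin{proof}
\emph{Few samples are far from $\mu$.} Integrating the tail of a coordinate with $\Sigma_{jj}>0$ gives $\E\exp\big((X^j-\mu^j)^2/(4K^2\Sigma_{jj})\big)\le3$. By convexity, the same bound holds for $\E\exp\big(\|X-\mu\|_2^2/(4K^2\tr\Sigma)\big)$. Hence
\[
\PP(\|X-\mu\|_2>r)\le1/n\qquad\text{for}\quad r=2K\sqrt{\tr\Sigma\,\log(3n)} .
\]
The number $F$ of clean samples farther than $r$ from $\mu$ satisfies $\E e^F\le e^{e-1}<6$. So $F\le7t$, except with probability $\delta/8$. Let $J$ consist of these indices and the corrupted ones. Then
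\[
|J|\le\eta n+7t\le\min\{0.85\eps n,\ 0.3k_1\}.
\]

\emph{The ball is small and contains most samples.} At most $0.85\eps n<0.13n$ of the $\tX_i$ are farther than $r$ from $\mu$. By Chernoff's bound, at least $3m/4$ of the samples in $I$ are within $r$ of $\mu$. In each coordinate $j$, at least $m/4$ of these are as far from $\mu^j$ as the median is. Summing squares gives $\frac m4\|\mu_1-\mu\|_2^2\le mr^2$, that is, $\|\mu_1-\mu\|_2\le2r$. Thus at most $0.85\eps n$ of the $\tX_i$ are farther than $3r$ from $\mu_1$. By Lemma \ref{lem:rank} applied to $I'$, we have $R\le3r$, and at most $1.1\eps n$ of the $\tX_i$ lie outside $B$. As $\eps m\ge C_1t/4$, this step fails with probability at most $3e^{-c\eps m}\le\delta/4$.

\emph{The error.} Write $Z_i-\mu=(X_i-\mu)+N_i+D_i$. For uncorrupted $i$ we have $D_i=\phi_B(X_i)-X_i$, which vanishes if $X_i\in B$.

If $\eta\ge C_1/\sqrt n$, then at most $\eta n+1.1\eps n=2.32\eta n\le0.3k_1$ of the $D_i$ are nonzero, so $T_{0.3}(D)=0$. Otherwise $\eps=1.2C_1/\sqrt n$. Outside $J$, at most $1.1\eps n$ of the $D_i$ are nonzero, and each has norm at most $\|X_i-\mu_1\|_2\le3r$. By \eqref{eq:sparse}, $T_{0.3}(D)\lesssim r/\sqrt n$ in both cases.

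Apply Lemma \ref{lem:prob} with $b=0$ to $X-\mu$ and, using \eqref{eq:ball}, to $N$. Except with further probability $\delta/2$, Lemma \ref{lem:det} and \eqref{eq:add} give
\[
\|\Med_{k_1}(Z)-\mu\|_2\lesssim\frac{\sqrt{\tr\Sigma}+r}{\sqrt n}+\Big(\sqrt{\|\Sigma\|}+\frac r{\sqrt d}\Big)\sqrt{\frac tn+\eta}.
\]
The claim follows because $\tr\Sigma\le d\|\Sigma\|$.
\end{proof}

\begin{remark}[No shared randomness]\label{rem:private}
The proof uses only \eqref{eq:ball}, which a randomized rounding in the spirit of \cite{QSGD} also achieves with $d$ bits. For $d<8$, apply the box quantizer of the circumscribed cube to $\phi_B(x)$. For $d\ge8$, put $y=\phi_B(x)-\mu_1$, $\ell=\lfloor d/8\rfloor$ and $a=R\sqrt d/\ell$. Place consecutive intervals of lengths $|y^j|/a$ in $[0,\ell]$, and draw an independent uniform point in each of the $\ell$ unit cells. Let $z^j$ be $\sign(y^j)$ times the number of points in the $j$-th interval, and set $q(x)=\mu_1+az$.

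Then $\E q(x)=\phi_B(x)$. A cell contained in one interval contributes no variance, and each interval overlaps at most two cells that it does not contain. Hence $\Cov q(x)\preceq2a^2I_d\preceq512R^2I_d/d$. Finally, $z$ is an integer vector with $\|z\|_1\le\ell$, so it takes at most $2^\ell\binom{d+\ell}\ell\le(18e)^{d/8}<2^d$ values.
\end{remark}

\section{Examples}\label{sec:ex}
The following examples justify the three departures from \cite{AC}. Let $\mathbf 1=(1,\dots,1)\in\R^d$.

\begin{example}[The last term of Theorem \ref{thm:dist}]\label{ex:1}
Fix $\eta\in(0,1/8)$, $\delta=1/4$ and $\Lambda=\mathbf 1$, and let $n\to\infty$. Compare $X=0$ with $X=\xi\mathbf 1$, where $\xi$ is Bernoulli with mean $\eta/2$. With probability $1-o(1)$, the adversary can turn the second sample into the first. Under one of the two laws, any estimator therefore errs by at least $\eta\sqrt d/4$ with probability at least $1/2-o(1)$. This is the order of $\sqrt{\|\Sigma\|\eta}$ for the second law. The other three terms tend to $\sqrt\eta$, which is too small for large $d$.
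\end{example}

\begin{example}[No estimator satisfies \eqref{eq:printed}]\label{ex:2}
Take $\eta=0$, $n_0=\lceil\sqrt n\log d\rceil$ and $\eps=2/(c_1\sqrt n)$, with $n$ large. Let $X=\xi U\mathbf 1$, where $U$ is uniform on $[0,1]$ and $\xi$ is an independent sign with mean $\pm\theta$, for $\theta^2=\log d/(6n)$. Then $\calE_j\le4\eps$ and $w_j\le2$. So \eqref{eq:printed} promises error $O(\sqrt{d/n})$ with failure probability at most $2/d$.

The Kullback--Leibler divergence between the two laws of the sample is $n\theta\log\frac{1+\theta}{1-\theta}\le3n\theta^2=\frac12\log d$. Every test between two laws at divergence $\kappa$ errs under one of them with probability at least $e^{-\kappa}/4$ \cite[Theorem 2.2]{Tsy}. Hence any estimator, even with unquantized data, errs by at least $\theta\sqrt d/2=\sqrt{d\log d/(24n)}$ with probability at least $1/(4\sqrt d)$ under one of the laws. This contradicts the promise for large $d$, and matches the term $\sigma_*\sqrt{\log d/n}$.
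\end{example}

\begin{example}[The box misses the subgaussian rate]\label{ex:3}
Let $X$ have independent Bernoulli coordinates with mean $0.01$, so that $K$ is an absolute constant. Let $n=d\to\infty$ and $\eta=0.01$, with an adversary who does nothing. The parameters of \cite[Theorem 4.5]{AC} are then $\eps=0.08$ and $n_0=\sqrt n\log d$. By Chernoff's bound, with probability $1-de^{-cn_0}\to1$ all the $\alpha_j$ and $\beta_j$ vanish. Every decoded vector is then zero, and so is the estimate. Its error is $0.01\sqrt d$, whereas the stated rate is $O(\log d)$.
\end{example}

\begin{thebibliography}{99}
\bibitem{AC} P. Abdalla and J. Chen. Robust mean estimation under quantization. arXiv:2601.07074, January 2026.
\bibitem{QSGD} D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
\bibitem{Krum} P. Blanchard, E. M. El Mhamdi, R. Guerraoui and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. NeurIPS, 2017.
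\bibitem{CDG} Y. Cheng, I. Diakonikolas and R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA, 2019.
\bibitem{CL} Y. Cherapanamjeri and D. Lee. Heavy-tailed contamination is easier than adversarial contamination. arXiv:2411.15306, 2024.
\bibitem{DL} J. Depersin and G. Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Ann. Statist.} 50, 2022.
\bibitem{DKP} I. Diakonikolas, D. M. Kane and A. Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Hop} S. B. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. \emph{Ann. Statist.} 48, 2020.
\bibitem{HLZ} S. B. Hopkins, J. Li and F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. NeurIPS, 2020.
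\bibitem{HS} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17, 2016.
\bibitem{KSW} K. Knudson, R. Saab and R. Ward. One-bit compressive sensing with norm estimation. \emph{IEEE Trans. Inform. Theory} 62, 2016.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LM19} G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.} 47, 2019.
\bibitem{LM21} G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. \emph{Ann. Statist.} 49, 2021.
\bibitem{NY} A. S. Nemirovski and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nes} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.
\bibitem{NS} B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. ICML, 2015.
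\bibitem{ORT} R. I. Oliveira, Z. F. Rico and P. Thompson. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.
\bibitem{PV} Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{Tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81, 1995.
\bibitem{Tsy} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
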